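# Flow Scheduling in an Unknown Environment: Optimal Logarithmic Regret for Any Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** $K$ unit flows share a network of $m$ edges whose random costs depend on the load in an unknown way. Yang, Liu and Zhao showed that the number of slots spent away from a pure Nash equilibrium can be kept logarithmic in the horizon $T$. Their coefficient of $\ln T$ grows at least linearly in $K$, and their algorithm needs a known positive gap between path prices. We show that the optimal coefficient is $\Theta(\sigma^2mL/\Delta^2)$, where $\sigma^2$ bounds the variances, $L$ bounds the path lengths and $\Delta$ is the gap. It contains no factor of $K$, although there are $mK$ unknown means. A distributed Bellman–Ford algorithm attains it without knowing the gap. With coordination, the remaining regret is also of order $mL/\Delta^2$, up to logarithms, for constant $\sigma$. A second schedule allows arbitrary ties and almost surely ends up exploiting only social optima. For independent Gaussian costs we find the exact optimal coefficient of every instance.

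***Keywords: Flow Scheduling, Congestion Game, Multi-Armed Bandit, Optimal Regret***

## I. INTRODUCTION

We study $K$ users, each sending a unit flow along a path of at most $L$ edges in a network with $N$ nodes and $m$ edges. The mean cost of an edge at a given load can be learned only by putting that load on it. Performance is measured as in Yang, Liu and Zhao [1].

**Definition 1:** $\mathrm{regret}(T)$ is the expected number of slots among the first $T$ in which the flows are not routed at an exact pure Nash equilibrium.

Theorem 4 of [1] proves $\mathrm{regret}(T)=O(\ln T)$ by exploring for $G\ln T$ slots, with $G\ge 8d_0^2m\sigma^2/(rc^2)$. Here $d_0$ is the dimension of the path space, and $c$ is the least price difference between two paths of a user over all flow distributions. The number $c$ must be positive and known. In the proof, $r$ is a lower bound on the probability that an exploration slot measures a given edge at a given load, so $r\le1/(mK)$. The coefficient of $\ln T$ is therefore at least $8Kd_0^2m^2\sigma^2/c^2$.

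We improve this theorem in four ways.

1. The coefficient drops to $O(\sigma^2mL/\Delta^2)$, where $\Delta\ge\min\{c,\sigma\sqrt L\}$ need not be known. The algorithm remains distributed. With coordination, the lower-order term depends only polylogarithmically on $K$ (Theorem 2).
2. Asymptotically, ties are allowed and only the gap next to the optimum matters (Theorem 3).
3. The new coefficient is optimal up to an absolute constant for every $K$ (Theorem 4).
4. For independent Gaussian costs, the optimal coefficient is determined exactly (Theorem 5).

### A. Background of Learning in Congestion Games

The virtual game of [1] is a congestion game [2]. The closest later work is that of Cui, Xiong, Fazel and Du [3]. Their centralized Nash-UCB finds an $\varepsilon$-equilibrium from $\tilde O(Km^2/\varepsilon^2)$ slots of edge-level feedback. On the way to our regret bound we reduce this to $\tilde O(mL/\varepsilon^2)$ for pure equilibria (Theorem 1), at a higher computational cost.

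The dynamics of [4]–[6] need no communication and approach possibly mixed equilibria at polynomial rates. Bounds logarithmic in the number of players are known for noiseless parallel links [7], and for games in which every player has small influence [8]. Non-equilibrium rounds are also counted in [9], for players sharing arms.

### B. Relation to the Multi-Armed Bandit Problem

One can treat the $mK$ edge–load pairs as the items of a combinatorial semi-bandit [10] and learn the social optimum. That goal forces a factor $K$ in front of $\ln T$ (Theorem 4(c)). Bandit local search [11] gives $O(\log^3T)$ regret against an approximate optimum.

Several of our tools are borrowed. Finding a candidate at low confidence and then verifying it is Karnin's idea [12]. Our stability notion comes from Ekeland's principle [13], and shrinking a region while raising a slope follows the trapping algorithms of [14], [15]. We use a weighted Kiefer–Wolfowitz design [16], medians of means [17], and the counting argument of [10], [18]. The network in Theorem 4(a) is adapted from [10]. Theorem 5 follows the approach of [19], [20], with several correct answers as in [21].

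The main new ingredient is Lemma 3. It estimates the effect of every rerouting of $R$ users to within $\alpha R$, using a number of slots that does not depend on $R$.

## II. SYSTEM MODEL

### A. Cost Modeling

Each user chooses a simple path with at most $L\le m$ edges from its source to its destination. Some user has at least two choices. Except in the Bellman–Ford implementation, the paths may be replaced by arbitrary families of sets of at most $L$ edges.

A *flow distribution* $F=(p_1,\dots,p_K)$ puts load $f_e$ on edge $e$. The distance $d(F,F')$ is the number of users whose paths differ.

When $F$ is routed, the router of each loaded edge $e$ observes a random cost. Given the past, its law depends only on $(e,f_e)$, with mean $c_e(f_e)$ and variance at most $\sigma^2$. An empty edge costs $c_e(0)=0$. Costs within one slot may be arbitrarily correlated. The network, the users and $\sigma>0$ are known.

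In the *coordinated* model, as in [3], messages are free. In the *distributed* model, as in [1], each round of messages between neighboring routers of the connected network takes one slot, which counts as regret.

### B. Incentive

User $i$ pays $\sum_{e\in p_i}\pi_e(f_e)$. We treat two games together:

- the *virtual game* of [1], where $\pi_e(k)=c_e(k)-c_e(k-1)$;
- the *ordinary game* of [3], where $\pi_e(k)=c_e(k)$.

We choose units so that $0\le\pi_e(k)\le1$. This does not affect the leading terms, which depend on the ratio of $\sigma$ to the gap. Prices need not be monotone or polynomial. The potential [2] is
$$\Phi(F)=\sum_e\sum_{k=1}^{f_e}\pi_e(k)\in[0,KL].$$
In the virtual game it equals the expected total cost.

A *move* from $F$ is a pair $(F,F')$ with $d(F,F')=1$. Its *change* $\Phi(F')-\Phi(F)$ equals the change in the mover's payment. Let $\mu(F)$ be the least change of a move from $F$. Then $F$ is an equilibrium if and only if $\mu(F)\ge0$.

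**Definition 2:** The *gap* is $\Delta=\min\{\sigma\sqrt L,\ \min_F|\mu(F)|\}$. The *local gap* $\Delta_*$ is the minimum of $\sigma\sqrt L$ and the changes of all moves from a minimizer of $\Phi$ to a non-equilibrium.

Thus $\Delta>0$ exactly when all equilibria are strict. On every instance, $\Delta_*>0$ and $\Delta_*\ge\Delta$.

A *step* is a pair $z=(e,k)$ with $1\le k\le K$, and its price is $\pi_z=\pi_e(k)$. A move *crosses* $z$ if $\{f_e,f'_e\}=\{k-1,k\}$. A move crosses at most $2L$ steps, and at most one per edge.

To *sample* a move, we route $F$ and $F'$ for one slot each. In either game this gives an unbiased observation $Y_z$ of $\pi_z$ for every crossed step. Given the past, $Y_z$ has a law depending only on $z$, with variance at most $2\sigma^2$.

An exploration slot in [1] reads a single edge. Sampling moves by such probes would multiply the bounds of Theorem 2 by at most $2L$, and so would introduce no factor of $K$.

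## III. ALGORITHM IN AN APPROXIMATELY KNOWN MODEL

Best responses move one user at a time and may need $K$ or more rounds. We move many users at once, halving the permitted number in each round.

**Definition 3:** $F$ is *$\theta$-stable* if $\Phi(F')\ge\Phi(F)-\theta\, d(F,F')$ for all $F'$. An *$(R,\alpha)$-model at $F$* is a function $\Psi$ such that
$$|\Psi(F')-(\Phi(F')-\Phi(F))|\le\alpha R\qquad\text{whenever }d(F,F')\le R.$$

A $\theta$-stable $F$ satisfies $\mu(F)\ge-\theta$ and $\Phi(F)\le\min\Phi+K\theta$.

Put $h=\lceil\log_2K\rceil$, $\alpha=\theta/(4h+2)$ and $R_s=2^{h-s}$. Start from any $F_0$, and for $s=0,\dots,h$ do the following.

1) Obtain an $(R_s,\alpha)$-model $\Psi_s$ at $F_s$.

2) Let $F_{s+1}$ minimize $\Psi_s(F)+4s\alpha\, d(F_s,F)$ over the ball $d(F_s,F)\le R_s$.

**Lemma 1:** $F_{h+1}$ is $\theta$-stable.

**Proof:** We show by induction on $s$ that
$$\Phi(F)\ge\Phi(F_{s+1})-4s\alpha\, d(F_{s+1},F)-2\alpha R_s\quad\text{for all }F.\tag{1}$$
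Let $H_s(F)=\Phi(F)+4s\alpha\, d(F_s,F)$. The global minimum of $H_s$ is attained in the ball. For $s=0$ this holds because the ball contains every flow distribution. For $s\ge1$ and $F$ outside the ball, (1) for $s-1$ gives
$$H_s(F)\ge\Phi(F_s)+4\alpha\, d(F_s,F)-4\alpha R_s>H_s(F_s).$$
The model has error at most $\alpha R_s$ on the ball, so $H_s(F_{s+1})\le H_s(F)+2\alpha R_s$ for all $F$. The triangle inequality now gives (1).

Finally, $R_h=1\le d(F_{h+1},F)$ for $F\ne F_{h+1}$. Hence (1) for $s=h$ proves the lemma. ∎

## IV. ALGORITHM IN UNKNOWN MODEL

### A. Exploration

**Lemma 2:** Let a family of subsets cover a finite set $Z$ with weights $\nu_z>0$. There is a distribution on the family whose inclusion probabilities $q_z$ satisfy
$$\sum_{z\in A}\nu_z/q_z\le\sum_{z\in Z}\nu_z\quad\text{for every set }A\text{ in the family}.$$

**Proof:** Choose the distribution that maximizes $\sum_z\nu_z\ln q_z$. All $q_z$ are positive. The derivative toward the point mass at $A$ is $\sum_{z\in A}\nu_z/q_z-\sum_z\nu_z$, and it cannot be positive. ∎

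**Lemma 3:** For any $F$, integer $R\ge1$, $0<\alpha\le L$ and $0<\delta\le1/2$, an $(R,\alpha)$-model at $F$ can be obtained with probability at least $1-\delta$ in
$$O\big((1+\sigma^2)\,mL\,\alpha^{-2}\ln(2m)\ln(mK/\delta)\big)$$
slots of the coordinated model.

The idea is to estimate sums of consecutive prices by importance sampling, with more weight on steps near the current loads. When $R$ is large, most individual prices are never observed. The proof is in Appendix A.

Let $\mathrm{Search}(\theta,\delta)$ be the algorithm of Section III, with each model supplied by Lemma 3 at failure probability $\delta/(h+1)$. If $\theta\ge L$, every flow distribution is $\theta$-stable and Search returns at once. Since $h+1\le K$, Lemmas 1 and 3 give the following.

**Theorem 1:** For $0<\delta\le1/2$, $\mathrm{Search}(\theta,\delta)$ returns a $\theta$-stable flow distribution with probability at least $1-\delta$. It always uses
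$$O\big((1+\sigma^2)\,mL\,\theta^{-2}\ln^4(2mK)\ln(mK/\delta)\big)$$
slots.

### B. Verification

Whether $F$ is an equilibrium depends only on the steps $(e,f_e)$ and $(e,f_e+1)$, of which there are at most $2m$. The procedure $\mathrm{Test}(F,\tau,\theta,\delta)$ examines these steps. Set
$$Q(\gamma)=2m+512\sigma^2mL/\gamma^2,\qquad b=\lceil4\ln(2mQ(\theta)/\delta)\rceil.$$
Each step $z$ keeps $b$ groups of $n_z$ observations, starting from $n_z=0$. Let $\hat\pi_z$ be the median of the group means and let $w_z=4\sigma/\sqrt{n_z}$. Let $\pi_z^\pm$ be $\hat\pi_z\pm w_z$ clipped to $[0,1]$. When $n_z=0$, put $w_z=\infty$, $\pi_z^-=0$ and $\pi_z^+=1$.

The *optimistic change* of a move from $F$ is the sum of $\pi_z^-$ over the steps crossed upward, minus the sum of $\pi_z^+$ over the steps crossed downward. Its *width* is the sum of $w_z$ over all crossed steps. The test repeats the following.

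1) If every move from $F$ has optimistic change greater than $\tau$, *accept*.

2) Otherwise choose a move with optimistic change at most $\tau$. If its width is at most $\theta$, *reject* and return it.

3) Otherwise perform a *sampling round*: sample the move $b$ times, adding one observation to each group of each crossed step.

**Lemma 4:**

(i) For every $\gamma>0$, at most $Q(\gamma)$ sampling rounds use a move of width greater than $\gamma$. In particular, there are at most $Q(\theta)$ sampling rounds.

(ii) With probability at least $1-\delta$ the test *succeeds*, meaning that at all times every move from $F$ satisfies
$$0\le\text{change}-\text{optimistic change}\le2\cdot\text{width}.\tag{2}$$
In that case acceptance implies $\mu(F)>\tau$, and a returned move has change at most $\tau+2\theta$.

(iii) Instructions 1) and 2) take $O(KLN)$ slots in the distributed model. Each router stores observations only for its own edges.

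The proof is in Appendix B.

### C. Exploitation

Time is divided into epochs $j=1,2,\dots$. An epoch runs *trials*, each with fresh observations, until a candidate $F$ is accepted. It then routes $F$ for $T_j=2^{2^j}$ slots. We use two schedules.

**Schedule A.** In trial $r=0,1,\dots$, put $\theta_r=2^{-r}\sigma\sqrt L$. Compute $F=\mathrm{Search}(\theta_r,1/32)$ and run $\mathrm{Test}(F,0,\theta_r,1/(32T_j))$.

In the distributed model, $\mathrm{Search}(\theta,1/32)$ is replaced by $\mathrm{Descent}(\theta)$. Start from any $F$ and put $D=\lceil3KL/\theta\rceil+1$. Run $\mathrm{Test}(F,-\theta,\theta/3,1/(32D))$ repeatedly, making the returned move after each rejection. Return $F$ at the first acceptance, or after $D$ tests.

**Schedule B.** Put $\varepsilon_j=\sigma\sqrt L/j$. Every trial computes $F=\mathrm{Search}(\varepsilon_j,4^{-j})$ and runs $\mathrm{Test}(F,-4\varepsilon_j,\varepsilon_j,1/T_j)$.

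Neither schedule uses the horizon or a gap.

## V. REGRET ANALYSIS

Throughout, $C$ denotes an absolute constant.

### A. Regret Order

**Theorem 2:** Suppose $\Delta>0$ and $T\ge16$, and let $\Lambda=\ln(2mK\sigma\sqrt L/\Delta)$.

(a) In the coordinated model, Schedule A satisfies
$$\mathrm{regret}(T)\le C\,\frac{mL}{\Delta^2}\Big(\sigma^2\ln T+(1+\sigma^2)\Lambda^5\ln\ln T\Big).$$

(b) In the distributed model, it satisfies
$$\mathrm{regret}(T)\le C\,\frac{\sigma^2mL}{\Delta^2}\ln T+\mathrm{poly}(N,m,K,\sigma,1/\Delta)\ln\ln T.$$

Only the verification needs an error probability of order $1/T$, and it involves at most $2m$ prices. The proof is in Appendix C.

### B. Ties and the Price of Anarchy

An equilibrium with a tie cannot be certified exactly from finitely many samples. At a minimizer of $\Phi$, however, every tied neighbor is itself an equilibrium, so sampling it causes no regret.

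**Theorem 3:** On every instance, Schedule B satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{regret}(T)}{\ln T}\le C\,\frac{\sigma^2mL}{\Delta_*^2},$$
even if every message costs a slot. Almost surely, all but finitely many exploitation periods route a minimizer of $\Phi$.

In the virtual game these periods are socially optimal, so they do not pay the price of anarchy bounded in [1]. The proof is in Appendix D.

### C. Lower Bounds

**Theorem 4:** Let $K\ge1$ and $T>64$, and put $\beta=\ln(\sqrt T/8)$. The following hold for every coordinated algorithm.

(a) Let $m\ge2L+1$ and $0<\gamma\le\min\{L/2,\sigma\sqrt L\}$. In either game there is a finite family of instances with $\Delta=\Delta_*=\gamma$, on one of which
$$\mathrm{regret}(T)\ge\min\Big\{\sqrt T,\ \frac{\sigma^2mL}{6\gamma^2}\beta\Big\}.$$
Identifying an equilibrium with probability $7/8$ throughout this family takes $\Omega(\sigma^2mL/\gamma^2)$ slots.

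(b) Let $0<\gamma\le\min\{1/2,\sigma\}$. In the ordinary game on two parallel links with $\Delta=\gamma$, identifying an equilibrium with probability $7/8$ takes $\Omega(\sigma^2\gamma^{-2}\ln K)$ slots in the worst case.

(c) Let $0<\gamma\le1/4$. There is a virtual game on two parallel links, with every suboptimal total cost at least $\gamma$ above the optimum, in which the expected number of socially suboptimal slots is at least $\min\{\sqrt T,\ K\sigma^2\beta/(2\gamma^2)\}$.

Part (a) matches the leading terms of Theorems 2 and 3. With $\gamma=2\theta$ and constant $\sigma$, it also matches Theorem 1 up to logarithms. Part (b) shows that Theorem 1 needs some logarithmic dependence on $K$. The proof is in Appendix E.

### D. Exact Coefficient

In this subsection the costs are independent Gaussians with variance $\sigma^2$ and arbitrary real means. Algorithms are coordinated, route a flow distribution in every slot, and may know $T$. An algorithm is *consistent* if its regret is $o(T^a)$ for every $a>0$ on every such instance.

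Let $S(F)=\{(e,f_e):f_e\ge1\}$, and let $Z_0$ be the union of $S(F)$ over all equilibria. The change $g_u$ of a move $u=(F,F')$ is a sum of terms $\pm c_e(k)$, indexed by a set $A_u\subseteq S(F)\cup S(F')$.

For weights $x_{F'}\ge0$ on the non-equilibria, put $n_z(x)=\sum_{F':z\in S(F')}x_{F'}$. Let $\kappa$ be the minimum of $\sum_{F'}x_{F'}$ over all equilibria $F$ and all $x$ such that
$$2\sigma^2\sum_{z\in A_u\setminus Z_0}\frac1{n_z(x)}\le g_u^2\quad\text{for every move }u\text{ from }F,\tag{3}$$
where $1/0=\infty$.

**Theorem 5:** Every consistent algorithm has $\liminf \mathrm{regret}(T)/\ln T\ge\kappa$. There is an algorithm with $\mathrm{regret}(T)/\ln T\to\kappa$ on every instance, ties included. Moreover, $\kappa\le4\sigma^2m/\Delta_*^2$.

The proof is in Appendix F. The factor $L$ in Theorem 4(a) is thus due to correlation between edges.

## VI. CONCLUSIONS

The optimal coefficient of $\ln T$ for equilibrium regret has the same order for $K$ users as for one, and Bellman–Ford computations suffice to attain it.

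Theorems 1, 2(a), 3 and 5 use optimization steps that may take exponential time. Theorem 2(b) avoids them, but its lower-order term is polynomial in $K$. We leave open whether the bound of Theorem 2(a) can be attained in polynomial time, and whether it extends to instances with ties.

## APPENDIX A: PROOF OF LEMMA 3

We use the following *median bound*, a consequence of Hoeffding's inequality. If each of $b$ independent variables lies in a given interval with probability at least $7/8$, then their median lies outside it with probability at most $e^{-2b(3/8)^2}\le e^{-b/4}$.

**Design.** Let $Z$ consist of the steps $(e,k)$ with $f_e-R<k\le f_e+R$ that are crossed by some move, not necessarily a move from $F$. The depth $\rho_z$ of such a step is $k-f_e$ if $k>f_e$, and $f_e-k+1$ otherwise. Put $\nu_z=1/(\rho_z+RL/m)$. Then
$$\sum_{z\in Z}\nu_z\le2m\sum_{\rho=1}^R\frac1{\rho+RL/m}\le M:=2m\ln(1+m/L).$$
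Lemma 2 gives a distribution on moves, crossing $z$ with probability $q_z$, such that every move $u$ satisfies
$$\sum_{z\in Z\text{ crossed by }u}\nu_z/q_z\le M.\tag{4}$$

**Estimates.** A *segment* is the set of steps on one edge $e$ between load $f_e$ and another load, provided this set lies in $Z$. There are at most $mK$ segments. Draw a move $u$ from the design and sample it. For each segment $I$, set
$$X_I=\sum_{z\in I\text{ crossed by }u}Y_z/q_z.$$
This sum has at most one term. With $v=1+2\sigma^2$, we therefore have
$$\mathbb EX_I=\sum_{z\in I}\pi_z,\qquad\mathbb EX_I^2\le v\sum_{z\in I}1/q_z.$$
Take $\lceil4\ln(mK/\delta)\rceil$ groups of $n=\lceil24vLM/\alpha^2\rceil$ draws. This uses the stated number of slots. Estimate each segment sum by the median of its group means. By Chebyshev's inequality and the median bound, with probability at least $1-\delta$ every segment $I$ has error at most
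$$\Big(\frac{8v}n\sum_{z\in I}\frac1{q_z}\Big)^{1/2}.\tag{5}$$

**Error of the model.** Fix $F'$ with $d(F,F')\le R$, and let $I_e$ be the set of steps between $f_e$ and $f'_e$. Rerouting the users one at a time leads from $F$ to $F'$ in at most $R$ moves. Each move changes each load by at most one, so these moves cross every step of every $I_e$.

Hence each nonempty $I_e$ is a segment, and $\sum_e|I_e|\le2LR$. By (4), the numbers $U_e=\sum_{z\in I_e}\nu_z/q_z$ satisfy $\sum_eU_e\le RM$. Depths in $I_e$ are at most $|I_e|$, so
$$\sum_{z\in I_e}1/q_z\le(|I_e|+RL/m)\,U_e.$$
Define $\Psi(F')$ by adding the estimates for the $I_e$ with the signs of $f'_e-f_e$. By (5) and the Cauchy–Schwarz inequality, its error is at most
$$\sqrt{\frac{8v}n}\sum_e\sqrt{(|I_e|+RL/m)U_e}\le\sqrt{\frac{8v}n}\,\sqrt{3LR}\,\sqrt{RM}\le\alpha R.$$
This holds for all such $F'$ simultaneously. ∎

## APPENDIX B: PROOF OF LEMMA 4

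(i) At most $2m$ rounds cross a step with $n_z=0$. Consider any other round of width greater than $\gamma$. Steps with $w_z\le\gamma/(4L)$ contribute at most $\gamma/2$ to the width. So the steps with $n_z<(16\sigma L/\gamma)^2$ contribute more than $\gamma/2$.

Each crossing increases $n_z$ by one. Over the whole test, the contributions of this second kind from a single step therefore total at most
$$\sum_{1\le n<(16\sigma L/\gamma)^2}4\sigma/\sqrt n\le128\sigma^2L/\gamma.$$
The number of these rounds is at most $2m(128\sigma^2L/\gamma)/(\gamma/2)=512\sigma^2mL/\gamma^2$.

(ii) The decision to observe a step precedes the observation. The successive observations of a step thus form an i.i.d. sequence, which we extend beyond the end of the test.

For fixed $z$ and $n$, Chebyshev's inequality puts each group mean within $4\sigma/\sqrt n$ of $\pi_z$ with probability at least $7/8$. Apply the median bound and a union bound over at most $2mQ(\theta)$ pairs $(z,n)$. With probability at least $1-\delta$, at all times
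$$\pi_z-2w_z\le\pi_z^-\le\pi_z\le\pi_z^+\le\pi_z+2w_z.$$
Summing over the crossed steps gives (2), and the two consequences follow.

(iii) For user $i$, give edge $e$ the weight $\pi^+_{(e,f_e)}$ if $e\in p_i$, and $\pi^-_{(e,f_e+1)}$ otherwise. The optimistic change of switching to $p$ is the weight of $p$ minus the weight of $p_i$.

Every simple path other than $p_i$ omits an edge of $p_i$. For each such edge, delete it and run $L$ rounds of Bellman–Ford, breaking ties by the number of hops. The weights are nonnegative, so the resulting path is simple. Its optimistic change and width can be collected and announced in $O(N)$ rounds. There are at most $KL$ such computations. ∎

## APPENDIX C: PROOF OF THEOREM 2

Epoch $j\ge2$ begins by time $T$ only if $T_{j-1}<T$. It suffices to consider $j\le J=\lfloor1+\log_2\log_2T\rfloor$, and
$$\sum_{j\le J}\ln T_j\le4\ln T.\tag{6}$$
We count every slot of every trial as regret. Given the past, a trial accepts a non-equilibrium with probability at most $1/(32T_j)$. Exploitation therefore adds at most $1/32$ per trial in expectation. It remains to bound the total length of the trials.

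(a) Let $r_*$ be the least $r$ with $\theta_r<\Delta/2$. Since $\theta_0\ge\Delta$, we have $\theta_{r_*}\ge\Delta/4$. Thus $4^{r_*}\le16\sigma^2L/\Delta^2$ and $r_*=O(\Lambda)$.

In a trial $r\ge r_*$, both procedures succeed with conditional probability at least $15/16$. Then $\mu(F)\ge-\theta_r>-\Delta$, which forces $\mu(F)\ge\Delta>2\theta_r$. By Lemma 4 the test cannot reject, so it accepts. Trial $r_*+s$ is therefore reached with probability at most $16^{-s}$.

We have $Q(\theta_r)\le514\,m4^r$. The test in trial $r$ thus takes $O(m4^r(\ln T_j+r+\ln 2m))$ slots. The search takes $O((1+\sigma^2)mL\Lambda^5/\theta_r^2)$ slots. Summing the geometric series on both sides of $r_*$, the trials of epoch $j$ have expected total length
$$O\Big(\frac{mL}{\Delta^2}\big(\sigma^2\ln T_j+(1+\sigma^2)\Lambda^5\big)\Big).$$
Sum over $j\le J$ and use (6).

(b) With probability at least $31/32$, all tests in $\mathrm{Descent}(\theta)$ succeed. Each rejection then lowers $\Phi$ by at least $\theta/3$. Since $0\le\Phi\le KL$, one of the $D$ tests accepts, and the output has $\mu(F)>-\theta$. This is the only property of the candidate used in (a).

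The samples of the verifying test are counted as before. By Lemma 4, all other slots of trial $r$, including all messages, number
$$O\Big(D\,Q(\theta_r/3)\big(KLN+\ln(mD\,Q(\theta_r/3))\big)\Big),\qquad D=\lceil3KL/\theta_r\rceil+1.$$
This does not depend on $j$. For a suitable polynomial $P$ in $N,m,K,\sigma,1/\Delta$, it is at most $P$ when $r\le r_*$, and at most $P\,8^s(1+s)$ when $r=r_*+s$. The series $\sum_s16^{-s}8^s(1+s)$ converges, so each of the $J$ epochs adds a polynomial amount in expectation. ∎

## APPENDIX D: PROOF OF THEOREM 3

Here the constants in $O(\cdot)$ may depend on the instance.

Since $T_j\ge4^j$, both procedures of a trial succeed with conditional probability at least $1-2\cdot4^{-j}\ge1/2$. In that case $\mu(F)\ge-\varepsilon_j$. Rejection would require a change of at most $-2\varepsilon_j$, so the test accepts. Each epoch therefore has at most two trials in expectation, and at most one in which both procedures succeed.

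A search takes $O(j^3)$ slots. A test has $O(j^2)$ sampling rounds, with $b=4\ln T_j+O(j)$. One router can direct the trial using $O(j^3)$ messages, because the medians of the test are computed locally.

Take $j$ so large that every non-equilibrium has $\mu<-4\varepsilon_j$ and every $\varepsilon_j$-stable distribution minimizes $\Phi$. The earlier epochs have finite expected length. We bound the contributions to the regret of epoch $j$.

- Searches and messages contribute $O(j^3)$.
- A non-equilibrium is exploited only if a test fails. This contributes at most $2T_j\cdot T_j^{-1}=2$.
- Tests in trials where either procedure fails contribute $O(4^{-j}j^22^j)=O(1)$.
- In the successful trial, $F$ minimizes $\Phi$. A sampling round of $(F,F')$ costs nothing if $F'$ is an equilibrium, and $b$ slots otherwise. In the latter case the change is at least $\Delta_*$ and the optimistic change is negative. By (2), the width exceeds $\Delta_*/2$. By Lemma 4(i), these rounds contribute at most $b\,Q(\Delta_*/2)$.

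Summing with (6) gives
$$\mathrm{regret}(T)\le16\,Q(\Delta_*/2)\ln T+O((\ln\ln T)^4),$$
and $Q(\Delta_*/2)\le2050\,\sigma^2mL/\Delta_*^2$.

The expected number of failed searches is at most $\sum_j2\cdot4^{-j}<\infty$. Almost surely only finitely many fail, which proves the last assertion. ∎

## APPENDIX E: PROOF OF THEOREM 4

We use two standard facts [22, Chapters 14 and 15]. First, the divergence between the laws of the history under two instances is the expected sum of the divergences of the individual slots. Second, the Bretagnolle–Huber inequality states that, for every event $A$,
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.$$

(a) Give user 1 exactly $a=\lfloor(m-1)/L\rfloor\ge2$ internally disjoint paths of length $L$. Note that $a-1\ge m/(3L)$. The other users share one further edge, which is their only path. Any remaining edges are unused. In each slot, all edges of a path receive the same $\mathcal N(0,\sigma^2)$ noise, independently across paths.

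In instance 1, the edges of path 1 have mean $1/2$ at load one, and those of the other paths have mean $1/2+\gamma/L$. Instance $i\ge2$ lowers the means on path $i$ to $1/2-\gamma/L$. Path $i$ is the unique equilibrium choice in instance $i$, and all instances have $\Delta=\Delta_*=\gamma$.

Let $N_i$ count the slots that use path $i$. Then
$$\mathrm{KL}(P_1,P_i)=\mathbb E_1N_i\cdot\frac{2\gamma^2}{L^2\sigma^2}.$$
Suppose that all instances have regret at most $\sqrt T$, and let $A=\{N_1<T/2\}$. Markov's inequality gives $P_1(A)+P_i(A^c)\le4/\sqrt T$, so $\mathrm{KL}(P_1,P_i)\ge\beta$. The regret of instance 1 is then at least
$$\sum_{i\ge2}\mathbb E_1N_i\ge(a-1)\frac{L^2\sigma^2}{2\gamma^2}\beta\ge\frac{\sigma^2mL}{6\gamma^2}\beta.$$
For identification, let $A$ be the event that the output is not path 1. The same argument applies with $\ln2$ in place of $\beta$.

(b) We embed noisy binary search [23]. Link 2 has mean $1/2$ at every positive load. Link 1 has mean $1/2-\gamma$ at positive loads up to $k_*$ and mean $1/2+\gamma$ above, where $k_*$ is uniform on $\{0,\dots,K\}$. The noise is independent $\mathcal N(0,\sigma^2)$. Then $\Delta=\gamma$, and the equilibria are exactly the distributions with $f_1=k_*$.

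Comparison with the instance whose means are all $1/2$ shows that $n$ slots give mutual information at most $n\gamma^2/(2\sigma^2)$ about $k_*$. By Fano's inequality this must be at least $\frac78\ln(K+1)-\ln2$.

(c) Use independent $\mathcal N(0,\sigma^2)$ noise, $c_2(k)=k/2$, and $c_1(k)=k/2+\gamma$ for $k\ge1$. The optimum has $f_1=0$. For each $k\in\{1,\dots,K\}$, form an alternative by lowering $c_1(k)$ by $2\gamma$, so that the optimum has $f_1=k$. All prices stay in $[0,1]$.

Only slots with $f_1=k$ distinguish this alternative, and each has divergence $2\gamma^2/\sigma^2$. Apply the argument of (a) to these $K$ alternatives. ∎

## APPENDIX F: PROOF OF THEOREM 5

Write $\ell=\ln T$. Implied constants may depend on the instance.

**The bound on $\kappa$.** Let $F$ minimize $\Phi$. A move from $F$ to an equilibrium has $A_u\subseteq Z_0$, so it satisfies (3). Every other move $u=(F,F')$ has $g_u\ge\Delta_*$ and $A_u\setminus Z_0\subseteq S(F')$.

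These sets contain only pairs $(e,f_e\pm1)$, of which there are at most $2m$. Apply Lemma 2 to them with unit weights, and multiply the resulting distribution by $4\sigma^2m/\Delta_*^2$. This gives a feasible $x$.

**Upper bound.** Put $\eta=\ell^{-1/8}$. The algorithm has three stages, each using fresh samples.

1) Route every flow distribution $\lceil\sqrt\ell\rceil$ times. Estimate all changes from the sample means, and round estimates of absolute value at most $\eta$ to zero. Use these values $\hat g_u$ to determine the presumed equilibria and to solve the program (3), obtaining $(F,x)$. If it is infeasible or has value above $\ell$, go to stage 3.

2) Route each presumed non-equilibrium $F'$ for $\lceil x_{F'}\ell\rceil$ slots, and each presumed equilibrium for $\lceil\ell^2\rceil$ slots. Given stage 1, each move $u$ from $F$ now has an unbiased Gaussian estimate $\tilde g_u$ of known variance $V_u$. If $\tilde g_u\ge\sqrt{2\ell V_u}-3\eta$ for all these moves, route $F$ until time $T$. Otherwise go to stage 3.

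3) Route every flow distribution $\lceil\ell^2\rceil$ times. Then route a minimizer of the estimated potential until time $T$.

Let $T$ be so large that all nonzero changes exceed $3\eta$ in absolute value. By the Gaussian tail bound, stage 2 commits to a non-equilibrium with probability at most $e^{-\ell}=1/T$. Stage 3 does so with probability $e^{-\Omega(\ell^2)}$. These errors contribute $O(1)$.

Except with probability $e^{-\Omega(\ell^{1/4})}$, all unrounded estimates of stage 1 are accurate to within $\eta$. On this event, ties and equilibria are identified correctly, and scaling $x$ shows that the computed value is $(1+O(\eta))\kappa$. Also $2\ell V_u\le\hat g_u^2+O(1/\ell)$. Hence $V_u=O(1/\ell)$, and for large $T$ the threshold in stage 2 is at most $g_u-\eta$. Stage 2 then commits except with probability $e^{-\Omega(\eta^2\ell)}$.

Exploration always lasts $O(\ell^2)$ slots, so the exceptional events contribute $o(1)$ to it. The total regret is at most $\kappa\ell+o(\ell)$.

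**Lower bound.** Assume $\kappa>0$ and fix $0<\kappa'<\kappa$. Let $\mathcal X$ be the compact set of weight vectors with sum at most $\kappa'$. For means $c'$ that agree with $c$ on $Z_0$, write
$$\mathcal K(x,c')=\sum_zn_z(x)\frac{(c_z-c'_z)^2}{2\sigma^2}.$$
For any equilibrium $F$ and $x\in\mathcal X$, some move $u$ from $F$ violates (3). Shift the means on $A_u\setminus Z_0$ so that the change of $u$ falls by slightly more than $g_u$. Make the shifts proportional in size to $1/n_z(x)$, or use a single pair with $n_z(x)=0$ if there is one. This gives means $c'$ under which $F$ is not an equilibrium and $\mathcal K(x,c')<1$.

By continuity and compactness, there are $\xi>0$ and finitely many such pairs $(F^i,c^i)$ with the following property. For every equilibrium $F$ and every $x\in\mathcal X$, some $i$ has $F^i=F$ and $\mathcal K(x,c^i)\le1-2\xi$.

Let $X$ be the vector counting the slots spent at each non-equilibrium of $c$, divided by $\ell$. Let $B$ be the number of flow distributions. For large $T$, the event $\{X\in\mathcal X\}$ is covered by the events
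$$E_i=\{X\in\mathcal X,\ \ \mathcal K(X,c^i)\le1-2\xi,\ \ F^i\text{ is routed at least }T/(2B)\text{ times}\}.$$
Consistency and Markov's inequality give $P_{c^i}(E_i)\le T^{-1+o(1)}$.

Pairs outside $Z_0$ are observed only at non-equilibria of $c$. The log-likelihood ratio of $c$ to $c^i$ is therefore $\ell\,\mathcal K(X,c^i)$ plus finitely many random walks that are centered under $P_c$. On $E_i$, each walk has made at most $\kappa'\ell$ steps. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the maxima of these walks over that range sum to at most $\xi\ell$. Changing measure gives
$$P_c(E_i)\le T^{1-\xi}P_{c^i}(E_i)+o(1)\to0.$$
Hence $\mathrm{regret}(T)\ge(1-o(1))\kappa'\ell$. Let $\kappa'\uparrow\kappa$. The algorithm above is consistent, so its ratio converges to $\kappa$. ∎
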